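# ε-MDPs: The Price of Learning in Slightly Varying Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ε-MDP the transition probabilities change over time but stay within ε of a fixed model. We determine exactly how much reward a learner with polynomial sample complexity must lose in such an environment, compared with the best policy in hindsight. If episodes have $H$ steps, $\rho=\varepsilon H\in(0,1]$, and the rewards vary by at most $\eta$, the loss per episode is $1-(1-\eta)e^{-\rho}$. For $\rho=0$ it is known to be zero for every $\eta$. Thus an arbitrarily weak variation of the transitions destroys the ability to learn under varying rewards. With two actions, $\varepsilon=H^{-c}$ and quasi-polynomially many states, $2^{(1-o(1))H}$ episodes are needed, essentially as many as under unrestricted variation. The proof uses the verifier of an interactive proof as the base MDP.

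**Keywords:** reinforcement learning, ε-MDP, adversarial MDP, regret, lower bound, interactive proof

## 1. Introduction

Reinforcement learning (RL) is usually analyzed in a fixed Markov decision process (MDP), although real dynamics are at best approximately fixed. Szita, Takács and Lőrincz (2002) modeled this situation by the ε-MDP, whose transition probabilities may move arbitrarily within distance ε of a base MDP. For fixed rewards they bounded the asymptotic error of Q-learning by a multiple of ε that does not involve the number of states. They drew a general lesson: what can be learned in an MDP can nearly be learned in an ε-MDP.

We now know that much more can be learned when the transitions are fixed. Even if the rewards change arbitrarily, a learner can match the best policy in hindsight (Even-Dar et al., 2009). Polynomially many episodes suffice, even when only the collected rewards are observed (Jin et al., 2020). Moreover, an ε-perturbation changes the value of every policy by at most $\varepsilon H/2$, where $H$ is the horizon and returns lie in $[0,1]$. It is therefore natural to expect that, with $n$ state-action pairs, the regret over $T$ episodes can be bounded by

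$$\mathrm{poly}(n)\sqrt T+O(\varepsilon H)\,T. \tag{1}$$

The best published bound that we know of, by Jin et al. (2023), multiplies the second term by a polynomial in $n$. It says nothing unless ε is polynomially small in the size of the problem. Exponential lower bounds are known for varying transitions (Tian et al., 2021; Kwon et al., 2021; Wang et al., 2026; Schlisselberg et al., 2026). Their constructions change the transitions by constant amounts, so they are consistent with Equation 1.

We show that Equation 1 is unattainable, and we determine what replaces it.

- **Small variation is as hard as arbitrary variation** (Theorem 5.1). For $\varepsilon=H^{-c}$ there are ε-MDPs with two actions and $2^{O(\log^3H)}$ states in which one policy is rewarded almost always, while a learner sees no reward for $2^{(1-o(1))H}$ episodes. The exponent is optimal.
- **The exact loss** (Theorem 5.2). The smallest loss per episode that a polynomial learner can guarantee is $1-(1-\eta)e^{-\rho}$, where $\rho=\varepsilon H\in(0,1]$ and $\eta$ bounds the variation of the rewards. It jumps from $0$ to $\eta$ as soon as $\rho$ is positive.
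- **Amplification is necessary** (Theorem 5.3). The coefficient of $\varepsilon HT$ in a polynomial regret bound must grow as a power of $n$.

The lower bounds hold even if the learner knows the base transitions and has unlimited computing power.

The mechanism is selection bias. A small perturbation can decide in which episodes a rare transition occurs, without changing its overall frequency. It can therefore admit the agent to a rewarding state only in the few episodes where the reward is absent. For this to defeat every learner, the base MDP must contain exponentially many routes, each of which can be entered late only by a rare transition. The verifier of an interactive proof has this property, because a false claim turns into a true one only by luck.

Section 2 fixes the model. Section 3 shows how a verifier hides one environment behind another, and Section 4 constructs a verifier with few states. The main theorems are proved in Section 5 and discussed in Section 6. Appendix A states the two results that we take from the literature, and Appendix B proves some elementary upper bounds.

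## 2. Preliminaries

### 2.1 Episodic Markov Decision Processes

An episodic MDP has disjoint finite layers of states $X_1=\{x_1\},X_2,\dots,X_H$ and a finite action set $A$. We write $z=(x,a)$ for a state-action pair and $n$ for the number of pairs. If $z$ lies in layer $h<H$, then $P(z,\cdot)$ is a distribution on $X_{h+1}$. The rewards $R(z)$ are nonnegative and normalized by $\sum_h\max_{z\in X_h\times A}R(z)\le1$.

A *policy* maps states to actions. Its *value* is the expected total reward of an episode started at $x_1$.

### 2.2 Varying Environments and the Regret Criterion

Two transition functions are *ε-close* if $\|P(z,\cdot)-P'(z,\cdot)\|_1\le\varepsilon$ for all $z$. An *ε-MDP* is a sequence $(P_t,R_t)_{t\le T}$ of MDPs on the same layers, fixed in advance, such that every $P_t$ is ε-close to one *base* transition function. Its *reward variation* is

$$\sum_{h}\ \max_{z\in X_h\times A}\ \max_{t,t'}\ |R_t(z)-R_{t'}(z)|.$$

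Reward variation zero gives the episodic form of the model of Szita et al. (2002).

Episode $t$ is played in $(P_t,R_t)$. The learner observes the states it visits and the rewards it collects. It may randomize and use its whole history, and it knows $T$, ε, the layers and the actions. If $V_t(\pi)$ denotes the value of $\pi$ in episode $t$, the regret is

$$\mathrm{Reg}_T=\max_\pi\sum_{t=1}^TV_t(\pi)-E[\text{total reward of the learner}].$$

On fixed layers the regret can always be made $o(T)$, at a cost exponential in $H$ (Proposition B.2). We ask what can be achieved at polynomial cost.

**Definition 2.1** *Let $\rho,\eta\in[0,1]$. A loss $\ell\ge0$ is* attainable *if there are constants $C$ and $\alpha<1$, and a learner, such that*

$$\mathrm{Reg}_T\le\ell\,T+Cn^CT^\alpha$$

*for all $T$ and all ε-MDPs, of any size and horizon, with $\varepsilon H\le\rho$ and reward variation at most $\eta$. The infimum of the attainable losses is denoted by $\ell^*(\rho,\eta)$.*

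## 3. Hiding One Environment Behind Another

In this section we isolate the property of the base MDP that makes small perturbations harmful.

### 3.1 Verifiers

Consider layers $X_1=\{x_1\},\dots,X_{K+1}$, with a transition function $P$ on the first $K$ of them and no rewards. Let $\mathcal F$ be a finite set of *secrets*. Each secret $f$ comes with a set $G_f$ of *true* states, which contains $x_1$. The function $P$ does not depend on the secret.

A pair $z=(x,a)$ is *safe* for $f$ if $x\in G_f$ and $P(z,G_f)=1$. A path $(z_1,\dots,z_K,x_{K+1})$ is *honest* for $f$ if all its pairs are safe.

**Definition 3.1** *This system is a $(\beta,W)$-verifier of length $K$ if*

1. *for every $f$, each true state in the first $K$ layers has a safe action;*
2. *for every $f$, each pair $z$ that is not safe satisfies $P(z,G_f)\le\beta$;*
3. *each path is honest for at most a fraction $1/W$ of the secrets.*

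The first two conditions correspond to completeness and round-by-round soundness of an interactive proof (Canetti et al., 2019), with the agent as the prover.

For a verifier $\mathcal V$ and an MDP $M$ with the same actions, $\mathcal V\circ M$ denotes the MDP in which each state of $X_{K+1}$ is the initial state of its own copy of $M$.

### 3.2 The Hiding Theorem

**Theorem 3.2** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $\mathcal V$ be a $(\beta,W)$-verifier of length $K$ with $\beta\le\varepsilon\delta/(2K)$. Let $M^0,M^1$ be MDPs on common layers that pay rewards only in the last layer. Assume that both transition functions are ε-close to some $\bar P$. Denote their reward functions by $R^0,R^1$ and their optimal values by $V^0,V^1$.*

*Then for each secret $f$ there is a distribution $\mathcal D_f$ over MDPs on the layers of $\mathcal V\circ M^0$, with the following properties.*

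1. *Every sequence drawn from $\mathcal D_f$ is an ε-MDP with reward variation at most $\|R^1-R^0\|_\infty$. The base does not depend on $f$.*
2. *Some policy $\pi_f$ has expected value at least $(1-\delta)V^1$ under $\mathcal D_f$.*
3. *Let $f$ be uniform, and let the MDPs of $T$ episodes be drawn independently from $\mathcal D_f$. The observations of any learner are then within total variation distance $T/W$ of its observations in the fixed MDP $\mathcal V\circ M^0$.*

*Consequently, for every learner one of these sequences gives*

$$\mathrm{Reg}_T\ge\big((1-\delta)V^1-V^0-T/W\big)\,T. \tag{2}$$

**Proof** Fix $f$, write $G=G_f$, and put $p=\delta/K$. We split the transition function $P$ of the verifier into two functions $P^0$ and $P^1$. On safe pairs both equal $P$. For an unsafe pair $z$ let $\mu=P(z,G)$, so that $\mu\le\beta\le p/2$, and set

$$P^0(z,y)=\begin{cases}0,&y\in G,\\[2pt] \dfrac{P(z,y)}{1-\mu},&y\notin G,\end{cases}\qquad
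P^1(z,y)=\begin{cases}\dfrac{P(z,y)}{p},&y\in G,\\[6pt] \dfrac{1-\mu/p}{1-\mu}\,P(z,y),&y\notin G.\end{cases}$$

Both are probability distributions. Their $L_1$ distances from $P(z,\cdot)$ are $2\mu$ and $2\mu(1/p-1)$, and each is at most $2\beta/p\le\varepsilon$. Substitution in the two cases gives

$$(1-p)P^0+pP^1=P. \tag{3}$$

To sample from $\mathcal D_f$, draw independent bits $b_1,\dots,b_K$, each equal to 1 with probability $p$. Use $P^{b_h}$ in layer $h$. At a state $x\in X_{K+1}$, attach $M^1$ if $x\in G$ and all the bits are zero. Otherwise attach $M^0$.

Property 1 holds with the base that consists of $P$ followed by copies of $\bar P$.

For Property 2, let $\pi_f$ take a safe action in every true state and act optimally for $M^1$ after the verifier. It reaches $G\cap X_{K+1}$ with certainty. All the bits are zero with probability at least $1-Kp=1-\delta$, and rewards are nonnegative. This proves Property 2.

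For Property 3, consider a path $\tau=(z_1,\dots,z_K,x_{K+1})$. By Equation 3 and the independence of the bits,

$$E_b\prod_{h=1}^KP^{b_h}(z_h,x_{h+1})=\prod_{h=1}^KP(z_h,x_{h+1}). \tag{4}$$

We claim that a path which is not honest is never followed by $M^1$. This is clear if $x_{K+1}\notin G$. Otherwise, let $z_h$ be the last unsafe pair of the path. Then $x_{h+1}\in G$, either because $h=K$ or because $z_{h+1}$ is safe. Hence $P^0(z_h,x_{h+1})=0$. The path can therefore occur only when $b_h=1$, and in that case $M^0$ is attached.

Let $Q_f$ be the law of the $T$-episode history under the secret $f$. Let $Q$ be its law in $\mathcal V\circ M^0$, and let $E_f$ be the set of histories that contain a path honest for $f$. The probability of a history is the product of the learner's action probabilities and one environment factor for each episode. The action probabilities are the same under both laws. By Equation 4 and the claim, the environment factors also agree for every history outside $E_f$. Thus $Q_f$ and $Q$ coincide outside $E_f$, and their total variation distance is at most $Q(E_f)$.

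By Condition 3 of Definition 3.1, each history lies in $E_f$ for at most a fraction $T/W$ of the secrets. Since $Q$ does not depend on $f$, the average of $Q(E_f)$ is at most $T/W$. Property 3 follows by convexity of the total variation distance.

Finally, the learner's total reward lies in $[0,T]$ and has mean at most $TV^0$ under $Q$. Its mean in the random environment is therefore at most $TV^0+T^2/W$. Comparing with $\pi_f$ proves Equation 2 on average over $f$ and the bits, and hence for some fixed choice of them. ■

## 4. A Verifier Built from Polynomials

In this section we construct a verifier in which $W$ is much larger than the number of states. The agent has to recite a long secret, and the state keeps only a short fingerprint of the recitation.

The ingredients come from interactive proofs. They are low-degree extensions and the merging of two claims along a line (Lund et al., 1992; Goldwasser et al., 2015). Public-coin verifiers with small memory were studied by Fortnow and Lund (1993), and the view of such an interaction as a decision problem goes back to Papadimitriou (1985).

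### 4.1 Formal Description

Fix integers $k\ge1$, $m\ge2$, $0\le j\le m$ and $0\le r\le2^{m-j}$. Let $\mathbb F$ be the field with $q=2^k$ elements, each encoded by $k$ bits. The actions are 0 and 1. To *write* a message means to append its bits to the memory, one action at a time.

A secret is a multilinear polynomial $f:\mathbb F^m\to\mathbb F$ with $f(0)=0$. Multilinear polynomials correspond bijectively to their tables of values on $\{0,1\}^m$. A uniform secret therefore has independent uniform values at the nonzero points of this cube.

A *claim* is a pair $(s,v)\in\mathbb F^m\times\mathbb F$. It is *correct* if $f(s)=v$. A state is the content of the memory at a given time, and the initial state holds the claim $(0,0)$.

Choose $r$ distinct points $u\in\{0,1\}^{m-j}$ and run one round for each. A round starts with a single claim $(s,v)$ in memory and has four stages.

1. The agent writes a table $\theta:\{0,1\}^j\to\mathbb F$. Let $\tilde\theta$ be its multilinear extension.
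2. The environment draws $w\in\mathbb F^j$ uniformly and replaces the table by a second claim $(s',v')=((u,w),\tilde\theta(w))$.
3. The agent writes $a_0,\dots,a_{m-2}\in\mathbb F$. These define the polynomial
$$g(\lambda)=(1-\lambda)v+\lambda v'+\lambda(\lambda-1)\sum_{i=0}^{m-2}a_i\lambda^i .$$
4. The environment draws $\lambda\in\mathbb F$ uniformly and replaces the whole memory by the claim $(s+\lambda(s'-s),\,g(\lambda))$.

Stages 2 and 4 take one step each and ignore the action. A round thus takes

$$\Lambda=k(2^j+m-1)+2$$

steps. After the last round we may add idle steps that leave the memory unchanged. None of these rules refers to $f$.

### 4.2 Soundness and Size

**Lemma 4.1** *For every positive $K\ge r\Lambda$, the construction gives an $(m/q,\ q^{r2^j-1})$-verifier of length $K$, with at most $q^{2^j+3m+1}$ states in each layer.*

**Proof** The memory holds at most $(m+1)+2^j$ field elements in Stages 1 and 2. It holds at most $2(m+1)+(m-1)=3m+1$ in Stages 3 and 4. This gives the bound on the states.

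Fix $f$. The *correct message* in Stage 1 is the table of $f(u,\cdot)$ on $\{0,1\}^j$. For Stage 3, put $g^*(\lambda)=f(s+\lambda(s'-s))$, a polynomial of degree at most $m$. If both claims are correct, then $g^*(\lambda)-(1-\lambda)v-\lambda v'$ vanishes at 0 and 1, so it is divisible by $\lambda(\lambda-1)$. Exactly one message then gives $g=g^*$, and we call it correct.

Declare a state true if all claims in memory are correct and the message bits in memory form a prefix of the correct message. The initial state is true. We check Conditions 1 and 2 for each kind of step.

*Writing and idle steps.* These are deterministic. From a true state, the correct bit or an idle step leads to a true state. Every other pair leads to a false state.

*Stage 2.* From a true state we have $\tilde\theta=f(u,\cdot)$, because both polynomials are multilinear and agree on the cube. The next state is then true. From a false state there are two cases. If the old claim is incorrect, the next state is false. If the table is incorrect, then $\tilde\theta-f(u,\cdot)$ is a nonzero polynomial of degree at most $j$. By the Schwartz–Zippel lemma it vanishes at $w$ with probability at most $j/q\le m/q$.

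*Stage 4.* The state is true exactly when $g=g^*$ as polynomials, since this identity implies $v=f(s)$ and $v'=f(s')$. The new claim is correct exactly when $g(\lambda)=g^*(\lambda)$. From a true state this always holds. From a false state it holds for at most $m$ values of $\lambda$.

It remains to check Condition 3. On an honest path, the state at the start of each Stage 2 is true and so contains the table of $f(u,\cdot)$. The path thus prescribes $f$ at $r2^j$ distinct points of the cube, at most one of which is the origin. At most a fraction $q^{-(r2^j-1)}$ of the secrets agree with these values. ■

**Corollary 4.2** *Let $K\ge16$ and $\beta\in(0,1)$. Put $m=\lceil\log_2K\rceil$ and $k=\lceil\log_2(m/\beta)\rceil$. There is a $(\beta,W)$-verifier of length $K$ with two actions, at most $2^{3km^2}$ states in each layer, and*

$$\log_2W\ge(1-2/m)K-2km^2 .$$

*In particular, if $1/\beta$ is polynomial in $K$, the number of states is $2^{O(\log^3K)}$ and $W\ge2^{(1-o(1))K}$.*

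**Proof** Take $j=\lceil2\log_2m\rceil$ and $r=\lfloor K/\Lambda\rfloor$. Since $m\ge4$, we have $j\le m$. Also $m^2\le2^j\le2m^2-1$ and $r\le K/2^j\le2^{m-j}$. Lemma 4.1 applies, with $m/q\le\beta$ and $2^j+3m+1\le3m^2$. Furthermore,

$$\frac{k2^j}{\Lambda}\ge\frac{2^j}{2^j+m+1}\ge1-\frac2m .$$

Using $r\ge K/\Lambda-1$, we obtain

$$k(r2^j-1)\ge(1-2/m)K-k(2^j+1)\ge(1-2/m)K-2km^2 .\qquad ■$$

## 5. The Price of Variation

### 5.1 The Number of Episodes Needed

**Theorem 5.1** *Fix $c>0$ and let $\varepsilon=H^{-c}$. For every large $H$ there is a random ε-MDP with horizon $H$, two actions, $2^{O(\log^3H)}$ states, rewards in $\{0,1\}$ and a known base, such that*

1. *the best policy in hindsight earns at least $1-\varepsilon$ per episode in expectation;*
2. *every learner, with probability at least $1-\varepsilon$, receives no reward in its first $2^{(1-o(1))H}$ episodes.*

*Conversely, on these layers some learner has regret at most $\varepsilon T$ once $T\ge2^{(1+o(1))H}$, however the transitions and rewards vary.*

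**Proof** Let $M^0$ and $M^1$ consist of a single state, paying 0 and 1 respectively. Take $K=H-1$, $\delta=\varepsilon$, and the verifier of Corollary 4.2 with $\beta=\varepsilon^2/(2K)$. The first assertion follows from Property 2 of Theorem 3.2. No reward is ever paid in $\mathcal V\circ M^0$, so the second follows from Property 3 with $T=\lfloor\varepsilon W\rfloor$.

For the converse, Proposition B.2(a) gives regret at most $\varepsilon T$ when $T\ge125\,n2^H/\varepsilon^3$. ■

The rewarding states in this example are easy to reach. Under uniformly random actions, $g(\lambda)$ is uniform whenever $\lambda\notin\{0,1\}$. The final claim is therefore correct with probability at least $(q-2)/q^2$, which is $1/\mathrm{poly}(H)$. Each such state carries a reward in all but an expected fraction ε of the episodes. The random agent visits these states regularly, but almost always in the exceptional episodes.

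Nor can the variation be detected from the transitions. By Equation 4, the paths of any policy have exactly the same distribution as in the base MDP.

### 5.2 The Attainable Loss

**Theorem 5.2** *For all $\eta\in[0,1]$,*

$$\ell^*(\rho,\eta)=\begin{cases}0,&\rho=0,\\ 1-(1-\eta)e^{-\rho},&0<\rho\le1.\end{cases}$$

*The value is the same whether or not the learner is told the base.*

**Proof** The case $\rho=0$ is Theorem A.1. Let $\rho>0$.

*Lower bound.* Fix $\delta\in(0,1)$ and let $K$ be large. Put $L=K^2$, $H=K+L$ and $\varepsilon=\rho/H$.

The MDPs $M^0$ and $M^1$ have $L$ layers and ignore the actions. They start in state 0, and each later layer has states 0 and 1. State 1 is absorbing. The probability of moving from 0 to 1 is zero in $M^0$ and ε in $M^1$. Both are ε-close to the chain in which this probability is $\varepsilon/2$. In the last layer, state 1 pays 1 in both MDPs, while state 0 pays 0 in $M^0$ and $\eta$ in $M^1$. Thus $\|R^1-R^0\|_\infty=\eta$, $V^0=0$, and

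$$V^1=1-(1-\eta)(1-\varepsilon)^{L-1}\ \longrightarrow\ 1-(1-\eta)e^{-\rho}\qquad(K\to\infty).$$

Apply Theorem 3.2 to the verifier of Corollary 4.2 with $\beta=\varepsilon\delta/(2K)$, and take $T=\lfloor\delta W\rfloor$. By Equation 2, every learner has $\mathrm{Reg}_T/T\ge(1-\delta)V^1-\delta$ on some ε-MDP of the required kind.

Here $n=2^{O(\log^3K)}$ and $T\ge2^{(1-o(1))K}$. Hence $Cn^CT^{\alpha-1}\to0$ for every $C$ and every $\alpha<1$. Letting $K\to\infty$ and then $\delta\to0$ proves the lower bound.

*Upper bound.* Given an ε-MDP, form a zero-sum Markov game in which the opponent chooses an index $i\in\{1,\dots,T\}$ at every step. The pair $z$ then pays $R_i(z)$ and moves according to $P_i(z,\cdot)$. Playing the ε-MDP is the same as facing the opponent who chooses $i=t$ throughout episode $t$. If $V^\flat$ is the minimax value, Theorem A.2 gives a learner with expected total reward at least $TV^\flat-Cn^CT^{3/4}$, for an absolute constant $C$.

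Fix a policy $\pi$, an episode $t$ and a strategy of the opponent. Couple the path of $\pi$ in the game with its path in $(P_t,R_t)$. While the paths agree, their next-state distributions are at total variation distance at most ε. They can therefore be made to agree throughout with probability at least

$$(1-\varepsilon)^{H-1}\ge(1-\rho/H)^{H-1}\ge e^{-\rho}.$$

For $H\ge2$ the last inequality follows from $-\ln(1-\rho/H)\le\rho/(H-\rho)$ and $\rho\le1$. For $H=1$ there are no transitions.

When the paths agree, the returns differ by at most $\eta$. Otherwise the return in $(P_t,R_t)$ exceeds the return in the game by at most 1. Minimizing over the opponent's strategy gives

$$V^\flat\ge V_t(\pi)-\big(1-(1-\eta)e^{-\rho}\big).$$

Summing over $t$ completes the proof. ■

For fixed rewards the loss is $1-e^{-\rho}\approx\varepsilon H$. This is the same product of perturbation and horizon that appears in the bound of Szita et al. (2002). Although exponentially many episodes would remove this loss entirely, no polynomial learner can lower it. The proof shows that a quasi-polynomial factor in place of $n^C$ would not help either.

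### 5.3 Amplification of the Perturbation

**Theorem 5.3** *For every $C\ge1$ and $\alpha<1$ there is a $\sigma>0$ such that no learner, even one that knows the base, satisfies*

$$\mathrm{Reg}_T\le Cn^CT^\alpha+Cn^{\sigma}\,\varepsilon HT$$

*on all ε-MDPs with two actions.*

**Proof** Choose $m\ge2$ with $(1-\alpha)(2^m-1)>C(3m+3)$, and put $\sigma=1/(6m+6)$. Use Lemma 4.1 with $j=0$, $r=2^m$ and $k\to\infty$. The length is $K=2^m(km+2)=O(\log q)$, and $W=q^{2^m-1}$.

Apply Theorem 3.2 with the one-state MDPs paying 0 and 1, with $\delta=1/4$, and with $\varepsilon=8mK/q$. For $T=W/4$, Equation 2 gives $\mathrm{Reg}_T\ge T/2$.

For large $k$ we have $n\le2(K+1)q^{3m+2}\le q^{3m+3}$. By the choice of $m$, the first term of the proposed bound is $o(T)$. The second is $O(q^{-1/2}\log^2q)\,T=o(T)$. This is a contradiction. ■

## 6. Conclusions

We have determined the loss that a polynomial learner must accept in an episodic ε-MDP. With fixed rewards, a loss proportional to ε is both attainable and unavoidable. This agrees with the analysis of Szita et al. (2002), which assumes fixed rewards. Their general lesson, however, does not extend to everything that is learnable under fixed transitions. A varying reward costs nothing asymptotically when the transitions are fixed, and it costs its full range as soon as they move.

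Proposition B.2 shows which features of the model are responsible. With a known base, a loss of $O(\varepsilon H)$ is attainable under arbitrary rewards if the learner may query any state-action pair directly. Theorem 5.1 therefore separates online interaction from access to a generative model by a superpolynomial factor in a tabular problem. The same loss is attainable online if every transition probability changes by a small *relative* amount. When rewards vary, relative closeness gives the robustness that $L_1$ closeness does not.

The upper bound in Theorem 5.2 only secures a max-min value, as in the pessimistic solution of a bounded-parameter MDP (Givan et al., 2000). Faster rates for such benchmarks have been obtained by Appel and Kosoy (2025) and Liu et al. (2026). Our result shows that, in the worst case, a polynomial learner cannot improve on this conservative goal, however weak the variation is.

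Amplification of small errors is known in other settings. Wu et al. (2021) prove a size-dependent corruption cost for an adversary that reacts to the agent and is charged only when it intervenes. Our sequence is fixed in advance, and ε bounds every change, whether or not the agent meets it. Du et al. (2020) and Lattimore et al. (2020) show that errors in linear features must be amplified by a power of the dimension. Their instances have exponentially many states or actions. Here the number of episodes is superpolynomial in the size of the complete table.

Two questions remain open. We do not know whether polynomially many states suffice in Theorem 5.1. We also do not know whether the exponent $\sigma$ in Theorem 5.3 can be chosen independently of $C$ and $\alpha$.

## Appendix A. Regret Theorems from the Literature

The first theorem is used for the case $\rho=0$ of Theorem 5.2.

**Theorem A.1 (Jin et al., 2020)** *Consider a layered episodic MDP with state set $X$, a fixed unknown transition function, and arbitrary rewards in $[0,1]$ that are observed only at the visited pairs. There is a learner with regret $\tilde O(H|X|\sqrt{|A|T})$.*

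The second is used for the upper bound when $\rho>0$.

**Theorem A.2 (Tian et al., 2021, Theorem 2)** *Consider an unknown episodic zero-sum Markov game with horizon $H$, at most $S$ states per layer, and rewards in $[0,1]$. The opponent's actions are not observed. For $\Gamma\ge1$ and $\xi\in(0,1)$ there is a learner such that, with probability at least $1-\xi$, the sum over $T$ episodes of the minimax value minus the value of the policies played is*

$$O\Big(\sqrt{\Gamma H^5S|A|T\log(HS|A|T/\xi)}+TH/\Gamma+H^2S\Big).$$

*The bound does not depend on the number of actions of the opponent.*

We apply it with $\Gamma=T^{1/3}$ and $\xi=1/(2T)$. The expected shortfall is then $\mathrm{poly}(n)\,\tilde O(T^{2/3})$.

## Appendix B. Learning from Nearly Unbiased Probes

The bounds in this appendix are standard applications of exponential weights (Auer et al., 2002). We include them to show where the lower bounds stop.

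**Lemma B.1** *Suppose that the learner can spend episode $t$ on a probe that returns numbers $\hat U_t(\pi)\in[0,B]$ for all policies $\pi$, with $E\hat U_t(\pi)\le3$ and $|E\hat U_t(\pi)-V_t(\pi)|\le b$. Then it can achieve*

$$\mathrm{Reg}_T\le2bT+5(nB)^{1/3}T^{2/3}.$$

**Proof** Let $\gamma=(nB/T)^{1/3}$ and $\kappa=\gamma^2/B$. The claim is trivial if $\gamma>1$. Otherwise, probe with probability $\gamma$ and set $g_t=\hat U_t/\gamma$. In the remaining episodes set $g_t=0$ and play a policy drawn from $w_t(\pi)\propto\exp(\kappa\sum_{i<t}g_i(\pi))$.

There are at most $e^n$ policies, and $0\le\kappa g_t\le1$. Applying $e^x\le1+x+x^2$ to the sum of the weights gives, for every $\pi$,

$$\sum_tg_t(\pi)-\sum_t\langle w_t,g_t\rangle\le\frac n\kappa+\kappa\sum_t\langle w_t,g_t^2\rangle .$$

Given the past, $Eg_t(\pi)^2\le3B/\gamma$. The right side therefore has mean at most $4\gamma T$. Replacing $Eg_t$ by $V_t$ costs at most $2bT$, and the probes cost at most $\gamma T$. ■

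**Proposition B.2**

*(a) Under arbitrary variation, regret $5(n|A|^H)^{1/3}T^{2/3}$ is achievable.*

*(b) Suppose that the base $P$ is known and $\varepsilon H\le1$. Assume either that the learner can spend an episode on observing $R_t(z)$ at a pair of its choice, or that $|P_t(z,y)-P(z,y)|\le\varepsilon P(z,y)$ for all $t,z,y$. Then regret $5\varepsilon HT+5(nT)^{2/3}$ is achievable under arbitrary rewards.*

**Proof** For (a), probe with uniformly random actions. Let $\hat U_t(\pi)$ be $|A|^H$ times the return if all the actions agree with $\pi$, and zero otherwise. Lemma B.1 applies with $B=|A|^H$ and $b=0$.

For (b), let $d^\pi(z)$ be the probability that $\pi$ visits $z$ under $P$, and put $U_t(\pi)=\sum_zd^\pi(z)R_t(z)\le1$. Coupling the paths gives $|U_t(\pi)-V_t(\pi)|\le\varepsilon H/2$. Draw a pair $z$ uniformly. In the first case, $\hat U_t(\pi)=n\,d^\pi(z)R_t(z)$ has mean $U_t(\pi)$.

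In the second case, play a policy that attains $d^*(z)=\max_\pi d^\pi(z)$, and set

$$\hat U_t(\pi)=n\,\frac{d^\pi(z)}{d^*(z)}\,R_t(z)\,\mathbf 1\{z\text{ is visited}\},$$

with $0/0=0$. The probability of visiting $z$ is $d^*(z)$ times a factor in $[(1-\varepsilon)^H,(1+\varepsilon)^H]$. This interval is contained in $[1-\varepsilon H,\,1+2\varepsilon H]$. Hence $|E\hat U_t(\pi)-U_t(\pi)|\le2\varepsilon H$ and $E\hat U_t(\pi)\le3$.

In both cases Lemma B.1 applies with $B=n$ and $b=5\varepsilon H/2$. ■
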